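# Sharp Limits of Repeated Averaging for Strongly Convex Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Gradient descent averaging queries a running average of past gradient steps. Primal-dual averaging for strongly convex problems (SC-PDA) averages a second time, which makes the last iterate optimal. We ask how much averaging the query points can bear, and answer for all randomized first-order algorithms on non-smooth strongly convex problems. Doubly averaged queries have second differences of size at most $cM/(\mu t^2)$ for some $c$. We prove that the best error under this restriction is of order $t^{-\sqrt{2c}}$ for $c<1/2$, $(\log t)/t$ for $c=1/2$, and $1/t$ for $c>1/2$. A variant of SC-PDA whose cumulative primal weight is the square of its cumulative dual weight attains all three rates. A third average rules out every polynomial rate: with $k\ge3$ averages, the optimal error is of order $(\log t)^{-k/(k-2)}$. We also remove the logarithm from the bound for unconstrained SC-PDA with uniform weights.

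## Introduction

Averaging enters first-order methods in several places. Output averaging combines the iterates after they have been computed. Dual averaging combines past gradients (Nesterov 2009). Primal averaging (PA) evaluates the next gradient at an average of past points (Nesterov and Shikhman 2015; Cutkosky 2019; Tao et al. 2020). Unlike output averaging, PA changes what the algorithm observes.

This matters for convergence of the last iterate, also called individual convergence. For non-smooth strongly convex problems the optimal rate is $1/t$, but the last iterate of the standard subgradient method loses a factor $\log t$ (Harvey et al. 2019). Stepsizes that depend on the horizon avoid the loss (Jain, Nagaraj, and Netrapalli 2019). No predetermined horizon-free stepsize sequence does (de Feo 2026).

Tao et al. (2021) approach the problem by stacking averages. Their gradient descent averaging (GDA) queries a running average of the gradient steps $w_t-\nabla f(w_t)/\mu$, and its $O(1/t)$ guarantee needs an averaged output. Their SC-PDA queries a running average of that running average, and its guarantee concerns the individual iterate. The second average thus gives both a steadier trajectory and a stronger guarantee.

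This paper asks how far the construction can be pushed. *Can the two averages be made heavier, or can a third be added, without losing the rate?* We allow any algorithm to generate the points being averaged, so our lower bounds cannot be evaded by a better inner method. Our contributions are as follows.

- We determine the optimal rate as a function of the leading constant $c$ in the second differences of the queries. There is a sharp threshold at $c=1/2$, the exponent below it is exactly $\sqrt{2c}$, and a logarithm is necessary at the threshold. A simple variant of SC-PDA is optimal for every $c$.
- We show that two is the largest number of polynomially weighted averages compatible with a polynomial rate. For $k\ge3$ averages we prove matching upper and lower bounds of order $(\log t)^{-k/(k-2)}$.
- We prove that unconstrained SC-PDA with uniform weights, which has $c=1$, converges at rate $O(1/t)$. The bound of Tao et al. (2021) for these weights is $O((\log t)/t)$.

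## Preliminaries and Notations

We consider
$$\min f(w)\quad\text{subject to } w\in Q, \tag{1}$$
where $Q\subseteq\mathbb R^d$ is closed and convex and contains the starting point $0$. The minimizer is $w_*$, the minimum is $f_*$, and $P$ is the Euclidean projection onto $Q$. We write $\nabla f(w)$ for the subgradient returned by the oracle.

**Definition 1.** The function $f$ is $\mu$-strongly convex if, for all $u,w\in Q$,
$$f(w)\ge f(u)+\langle\nabla f(u),w-u\rangle+\tfrac\mu2\|w-u\|^2. \tag{2}$$

**Assumption 1.** The function $f$ is $\mu$-strongly convex, and the starting point and all gradient steps lie within $M/\mu$ of the solution:
$$\|w_*\|\le M/\mu,\qquad \|w-\nabla f(w)/\mu-w_*\|\le M/\mu\quad(w\in Q).$$

The usual condition $\|\nabla f\|\le M$ on $Q$ implies both bounds. Indeed, strong convexity gives $\langle\nabla f(w),w-w_*\rangle\ge\mu\|w-w_*\|^2$, and so
$$\|\nabla f(w)-\mu(w-w_*)\|^2+\mu^2\|w-w_*\|^2\le\|\nabla f(w)\|^2.$$
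Corollary 2 gives our lower bounds for that smaller class.

We measure distances in units of $M/\mu$ and errors in units of $M^2/\mu$. Thus **$\mu=M=1$ from now on**.

**Definition 2.** A first-order algorithm queries points $w_1=0,w_2,\dots,w_T\in Q$, observes $f(w_t)$ and $\nabla f(w_t)$, and returns any $\hat w\in Q$. It may be randomized and may know $Q$ and $T$. Its *worst-case error* is the supremum of $\mathbb E f(\hat w)-f_*$ over all dimensions and all instances satisfying Assumption 1. A bound on $f(w_t)-f_*$ for every $t$ is called *individual*.

Put $w_t=0$ for $t\le0$ and $\Delta w_t=w_t-w_{t-1}$. Restrictions on the queries must hold on every run. Constants, including those in $O(\cdot)$ and $\Omega(\cdot)$, never depend on the instance, the dimension or $T$.

**Definition 3.** A sequence $x$ is a *running average* of $y$ if $x_1=y_1=0$ and, for constants $0<p\le2+r$,
$$x_t=x_{t-1}+\frac{p}{t+r}(y_t-x_{t-1})\qquad(t\ge2). \tag{3}$$
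An algorithm is *$k$-fold averaged* if its queries are obtained from a uniformly bounded sequence by $k$ successive running averages.

Equation (3) includes uniform weights, linear weights, and the polynomial-decay averages of Shamir and Zhang (2013).

**Definition 4.** An algorithm has *acceleration constant* $c>0$ if, for some $K\ge0$ and $\nu\in(0,1]$,
$$\|\Delta^2w_t\|\le\frac{c}{t^2}\,(1+Kt^{-\nu})\qquad(t\ge1). \tag{4}$$

## Related Work

Take positive weights $a_t$ for $t\ge1$, with partial sums $A_t$. With equal primal and dual weights, SC-PDA (Tao et al. 2021) is
$$z_t=P\Big[\frac1{A_t}\sum_{i=1}^ta_i\big(w_i-\nabla f(w_i)\big)\Big],\qquad w_{t+1}=\frac{A_t}{A_{t+1}}w_t+\frac{a_{t+1}}{A_{t+1}}z_t. \tag{5}$$
GDA sets $w_{t+1}=z_t$ instead. Tao et al. give individual bounds of $O(1/t)$ for $a_t=t$ and $O((\log t)/t)$ for $a_t=1$. The latter agrees with the bound of Cutkosky (2019).

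For both choices, the gradient steps are bounded and $P$ is non-expansive, so $z_t$ is bounded and $\|\Delta z_t\|=O(1/t)$. By Lemma 1 below, GDA is 1-fold averaged and SC-PDA is 2-fold averaged, even when the projection is active. Without projection, (5) is a heavy-ball method. Its gradient coefficient is asymptotic to $1/t^2$ for $a_t=1$ and to $4/t^2$ for $a_t=t$. Definition 4 extends this coefficient to arbitrary algorithms.

Our upper bounds adapt known potentials for momentum methods. The potential in Lemma 2 is the non-smooth form of the one behind the triple momentum method (Van Scoy, Freeman, and Lynch 2018; Taylor and Drori 2023). The corresponding heavy-ball equation converges at rate $e^{-\sqrt{2\mu}\,\tau}$ in time $\tau$ (Aujol, Dossal, and Rondepierre 2022). Theorem 4 discretizes the potential that gives exponent $\frac43\sqrt\mu$ for damping $2\sqrt\mu$ (Aujol, Dossal, and Rondepierre 2022; Moucer, Taylor, and Bach 2023).

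The unrestricted $\Omega(1/t)$ lower bound is classical (Nemirovski and Yudin 1983). Maxima of affine functions with staggered offsets and hidden directions underlie lower bounds for parallel algorithms (Nemirovski 1994) and ball oracles (Carmon et al. 2020). Drori and Taylor (2022) construct exact hard instances for smooth strongly convex problems. Our construction uses these ideas, with offsets matched to how far a smooth trajectory can travel in a newly revealed direction.

The work closest in spirit is that of Muehlebach and Jordan (2020). They bound the rates of autonomous continuous-time methods on smooth functions by linearization, and observe that phase lag can destabilize dynamics of order above two. Our lower bounds are information-theoretic and assume no form of update. To our knowledge, the rates in Theorems 2 and 3 are new.

## Proposed Algorithms and Matching Lower Bounds

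We first translate averaging into smoothness of the queries, and then treat double and higher averaging. Proofs are in the supplementary material.

**Lemma 1.** An algorithm is $k$-fold averaged if and only if $\|\Delta^jw_t\|=O(t^{-j})$ for $0\le j\le k$. In that case the parameters of the $k$ averages may be prescribed arbitrarily.

### SQ-PDA and Individual Convergence

We change (5) in two ways. The projection is applied recursively, as in Tao et al. (2020). More importantly, the cumulative primal weight is the *square* of the cumulative dual weight. We call the result SQ-PDA.

> **Algorithm 1: SQ-PDA**
>
> **Input:** weights $\gamma_t>0$, with $\Gamma_t=\sum_{i=0}^t\gamma_i$ and $A_t=\Gamma_t^2$.
>
> Set $w_0=z_0=0$. For $t=1,2,\dots$:
> 1. Put $\beta_t=\gamma_t/\Gamma_t$ and $\alpha_t=1-A_{t-1}/A_t=2\beta_t-\beta_t^2$.
> 2. Primal averaging: $w_t=(1-\alpha_t)w_{t-1}+\alpha_tz_{t-1}$.
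> 3. Gradient step averaging: $z_t=P[(1-\beta_t)z_{t-1}+\beta_t(w_t-\nabla f(w_t))]$.
>
> **Individual output:** $w_t$.

The analysis uses
$$h(w)=f(w)-f_*-\tfrac12\|w-w_*\|^2,\qquad E(x,z)=h(x)+\|z-w_*\|^2.$$

**Lemma 2.** Let $x,y,z\in Q$ with $\|z-w_*\|\le1$. Let $0<\beta<1$ and $\alpha=2\beta-\beta^2$, and set
$$x'=(1-\alpha)x+\alpha y,\qquad z'=P[(1-\beta)z+\beta(x'-\nabla f(x'))].$$
Then $\|z'-w_*\|\le1$, $\|z'-z\|\le\beta(1+\|z-w_*\|)$, and
$$E(x',z')\le(1-\beta)^2E(x,z)+2\beta^2+\alpha\|y-z\|.$$

For $t\ge2$, define
$$\epsilon_c(t)=\begin{cases}t^{-\sqrt{2c}},&0<c<1/2,\\ (\log t)/t,&c=1/2,\\ 1/t,&c>1/2.\end{cases}$$

**Theorem 1.** If $\beta_t\le1/2$ for all $t\ge1$, then SQ-PDA satisfies
$$f(w_t)-f_*\le11\,\frac{\sum_{i=0}^t\gamma_i^2}{\big(\sum_{i=0}^t\gamma_i\big)^2}.$$
Given $c>0$, choose the weights so that $\beta_t=p/(t+2p)$, where $p=\sqrt{c/2}$. Then SQ-PDA is 2-fold averaged, has acceleration constant $c$, and satisfies $f(w_t)-f_*=O(\epsilon_c(t))$.

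### Double Averaging and the Critical Constant

The next lemma reduces all our lower bounds to a scalar inequality.

**Lemma 3.** Let $k\ge2$, and let $(\delta_t)$ be positive and non-increasing. Take integers $1=t_1<\dots<t_N$ with $t_N>T$, and put $m_n=t_{n+1}-t_n$. Suppose that $\frac14\ge\theta_1>\dots>\theta_N>0$ and
$$\theta_n-\theta_{n+1}>\theta_n^2+\rho_n,\qquad \rho_n:=\binom{m_n+k-2}{k}\delta_{t_n}\qquad(n<N). \tag{6}$$
For all sufficiently large $d$, there is a finite family of instances satisfying Assumption 1 with the following property. Every algorithm that obeys $\|\Delta^kw_t\|\le\delta_t$ on this family has expected error at least $\theta_N/2$ on one of its members.

The domain can be $\mathbb R^d$ or the centered ball of radius $\sqrt{\theta_1}$. On that ball, $\|\nabla f\|\le1+2\sqrt{\theta_1}$.

**Theorem 2.**

(1) Every algorithm with acceleration constant $c$ has worst-case error $\Omega(\epsilon_c(T))$. The implied constant depends only on $c$, $K$ and $\nu$. Hence SQ-PDA has the optimal rate for every $c>0$.

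(2) Every algorithm with $\|\Delta^2w_t\|\le\delta$ for all $t$ has worst-case error at least $\frac1{400}e^{-\sqrt{2\delta}\,T}$.

**Remark 1.** The exponent can be read from (6). The adversary loses $\theta^2$ by revealing a direction, and $\delta m(m-1)/2$ by hiding the next one for $m$ queries. The best choice, $m\approx\theta\sqrt{2/\delta}$, costs a fraction of about $\sqrt{2\delta}$ of $\theta$ per query. The logarithm at $c=1/2$ comes from the difference between $m(m-1)$ and $m^2$. Since $\hat w$ is unrestricted, output averaging cannot remove it.

**Remark 2.** Stochastic approximation with stepsize $c/t$ also has three regimes (Chung 1954), but those describe one recursion. Small *first* differences are no general obstacle to the optimal rate: for $c>1/2$, SQ-PDA has $\|\Delta w_t\|=O(t^{-3/2})$. The threshold in Theorem 2 binds every algorithm.

**Remark 3.** In the original units, consider a path that starts at rest and has acceleration at most $M$. Query it on any uniform grid up to time $\tau$. Part (2) gives error $\Omega\big(\frac{M^2}{\mu}e^{-\sqrt{2\mu}\,\tau}\big)$, however fine the grid. The heavy-ball exponent $\sqrt{2\mu}$ is therefore also an information-theoretic limit.

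### Triple Averaging and Logarithmic Convergence

For differences of order three or more, the rate is decided by the power of $t$ in the restriction.

**Theorem 3.** Fix $k\ge3$ and $2\le q\le k$, and put
$$\epsilon_{k,q}(t)=\begin{cases}t^{-(k-q)/(k-2)},&q<k,\\ (\log t)^{-k/(k-2)},&q=k.\end{cases}$$

(1) Every algorithm with $\|\Delta^kw_t\|=O(t^{-q})$ has worst-case error $\Omega(\epsilon_{k,q}(T))$.

(2) There is a deterministic, horizon-free algorithm with $\|\Delta^kw_t\|=O(t^{-q})$ and $f(w_t)-f_*=O(\epsilon_{k,q}(t))$. For $q=k$ it is $k$-fold averaged.

The algorithm in (2) is a slowed and smoothly interpolated SQ-PDA, given in (12) below. Lemma 1, Theorems 1 and 3, and the classical $\Omega(1/T)$ bound now settle how many averages one can take.

**Corollary 1.** The optimal rate of $k$-fold averaged algorithms is $\Theta(1/T)$ for $k=1,2$ and $\Theta\big((\log T)^{-k/(k-2)}\big)$ for $k\ge3$. In particular, adding one more PA step of the form (3) to SC-PDA with uniform or linear weights gives worst-case error $\Omega(1/\log^3T)$.

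**Corollary 2.** Restrict the instances to those with bounded $Q$ and $\|\nabla f\|\le M$ on $Q$. Theorem 3 and Corollary 1 hold unchanged. For $c<1/2$ and every $\varepsilon>0$, each algorithm with acceleration constant $c$ has worst-case error $\Omega(T^{-\sqrt{2c}-\varepsilon})$.

**Remark 4.** The threshold $1/2$ and the exponent $\min\{1,\sqrt{2c}\}$ are thus the same in the setting of Tao et al. (2021). For that smaller class, we do not determine the subpolynomial factors when $c\le1/2$.

### SC-PDA with Uniform Weights

Uniform weights lie above the threshold, so Theorem 2 does not force a logarithm for them. Without projection there is in fact none.

**Theorem 4.** Let $Q=\mathbb R^d$ and $a_t=1$. Then SC-PDA (5) has acceleration constant $1$ and satisfies $f(w_t)-f_*\le29/t$ for all $t\ge1$.

## Extension to the Stochastic Setting

Suppose that the oracle returns $\hat g_t$ in place of $\nabla f(w_t)$.

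**Assumption 2.** Conditionally on the past, $\hat g_t$ has mean $\nabla f(w_t)$ and $\mathbb E\|w_t-\hat g_t-w_*\|^2\le1$.

As before, the second condition follows from the usual bound $\mathbb E\|\hat g_t\|^2\le M^2$.

**Theorem 5.** Under Assumptions 1 and 2, the error bounds of Theorems 1, 3(2) and 4 hold in expectation. Their bounds on differences hold for the norm $(\mathbb E\|\cdot\|^2)^{1/2}$.

**Remark 5.** Exact subgradients satisfy Assumption 2. Our lower bounds therefore apply to every stochastic method that obeys the restriction on each noiseless run, as ours do. We claim no lower bound for randomized methods that obey it only in mean square.

## Conclusion

We determined how much averaging the queries of a first-order method can bear in non-smooth strongly convex optimization. Two averages permit the rate $1/t$ exactly when the acceleration constant exceeds $1/2$, and SQ-PDA is optimal on both sides of this threshold. Three or more permit only a logarithmic rate. These are dimension-free worst-case results, with hard instances that depend on the horizon. They do not exclude better behavior of deeper averaging on smooth or low-dimensional problems.

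## Supplementary Material

### Proof of Lemma 1

Equation (3) says that $y_t=x_{t-1}+\frac{t+r}{p}\Delta x_t$. Taking $j$ differences gives, for $t\ge j+2$,
$$\Delta^jy_t=\Big(1+\frac jp\Big)\Delta^jx_{t-1}+\frac{t+r}{p}\Delta^{j+1}x_t.$$
Suppose $\|\Delta^jy_t\|=O(t^{-j})$ for $0\le j\le k-1$. Then $x$ is bounded, because (3) is a convex combination. Induction on $j$ in the identity gives $\|\Delta^jx_t\|=O(t^{-j})$ for $j\le k$.

Conversely, suppose $x$ satisfies these bounds for $j\le k$. Define $y$ by (3), using any admissible $p,r$. The identity gives the bounds for $y$ for $j\le k-1$.

In both directions, boundedness covers the finitely many initial indices. Induction on $k$ finishes the proof. ∎

### Proof of Lemma 2

Translate so that $w_*=0$. By (2), $h$ is convex with subgradient $\nabla h(w)=\nabla f(w)-w$. By Assumption 1, $\|\nabla h\|\le1$, so $h$ is 1-Lipschitz on $Q$. Also $h(0)=0$, and for $0<\lambda\le1$,
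$$0\le f(\lambda w)-f_*\le\lambda h(w)+\tfrac12\lambda^2\|w\|^2.$$
Dividing by $\lambda$ and letting $\lambda\to0$ gives $h\ge0$.

Put $\xi=\nabla h(x')$, so that $z'=P[(1-\beta)z-\beta\xi]$. The first two claims follow because $P$ is non-expansive and fixes $0$ and $z$.

Since $\alpha y=\alpha x'+(1-\alpha)(x'-x)$, convexity gives
$$\alpha\langle\xi,y\rangle\ge\alpha h(x')+(1-\alpha)\big(h(x')-h(x)\big)=h(x')-(1-\beta)^2h(x).$$
Since $2\beta(1-\beta)=\alpha-\beta^2$,
$$\begin{aligned}\|z'\|^2&\le(1-\beta)^2\|z\|^2-(\alpha-\beta^2)\langle\xi,z\rangle+\beta^2\\&\le(1-\beta)^2\|z\|^2-\alpha\langle\xi,y\rangle+\alpha\|y-z\|+2\beta^2.\end{aligned}$$
Combining the two inequalities proves the last claim. ∎

### Proof of Theorem 1

Let $V_t=\Gamma_t^{-2}\sum_{i=0}^t\gamma_i^2$ and $E_t=E(w_t,z_t)$. Lemma 2 with $y=z$ gives
$$\Gamma_t^2E_t\le\Gamma_{t-1}^2E_{t-1}+2\gamma_t^2.$$
Since $E_0\le2$, we obtain $E_t\le2V_t$. In particular, $\Gamma_i\|z_i-w_*\|\le\Gamma_t\sqrt{2V_t}$ for $i\le t$.

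The PA step unrolls to
$$\Gamma_t^2(w_t-w_*)=\gamma_0\Gamma_0(z_0-w_*)+\sum_{i=1}^t\gamma_i(\Gamma_i+\Gamma_{i-1})(z_{i-1}-w_*).$$
Because $\beta_i\le1/2$, we have $\Gamma_i\le2\Gamma_{i-1}$. Hence $\|w_t-w_*\|\le3\sqrt{2V_t}$, and
$$f(w_t)-f_*=h(w_t)+\tfrac12\|w_t-w_*\|^2\le11V_t.$$

For $\beta_t=p/(t+2p)$, we have $\Gamma_t=\Theta(t^p)$ and $\gamma_t=\Theta(t^{p-1})$. Thus
$$V_t=\Theta\Big(t^{-2p}\sum_{i=1}^ti^{2p-2}\Big)=\Theta(\epsilon_c(t)).$$
Finally, $\Delta w_t=\alpha_t(z_{t-1}-w_{t-1})$, and therefore
$$\Delta^2w_{t+1}=\alpha_{t+1}(z_t-z_{t-1})+\big(\alpha_{t+1}(1-\alpha_t)-\alpha_t\big)(z_{t-1}-w_{t-1}). \tag{7}$$
Here $\alpha_t=2p/t+O(t^{-2})$, so the second coefficient is $O(t^{-2})$. By Lemma 2,
$$\|\Delta^2w_{t+1}\|\le\alpha_{t+1}\beta_t+O\big(t^{-2}\sqrt{V_{t-1}}\big).$$
Since $\alpha_{t+1}\beta_t=2p^2t^{-2}+O(t^{-3})$ and $2p^2=c$, this proves (4). Lemma 1 shows that the algorithm is 2-fold averaged. ∎

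### Proof of Lemma 3

*The instances.* Choose distinct coordinate vectors $e_1,\dots,e_N$ of $\mathbb R^d$ uniformly at random, and write $w^{(n)}=\langle w,e_n\rangle$. Define
$$w_*=\sum_{n=1}^N\theta_ne_n,\qquad v_n=e_n+\sum_{l<n}\theta_le_l,\qquad b_n=\theta_n-\sum_{l\ge n}\theta_l^2,$$
$$\ell_n(w)=\langle w_*-v_n,w-w_*\rangle=b_n-(1-\theta_n)w^{(n)}+\sum_{l>n}\theta_lw^{(l)}. \tag{8}$$
Set $\ell_{N+1}=0$, and let
$$f=\max_{1\le n\le N+1}F_n,\qquad F_n(w)=\tfrac12\|w-w_*\|^2+\ell_n(w).$$
The oracle uses the active piece of smallest index. The function $f$ is 1-strongly convex, with minimum $0$ at $w_*$.

By (6), $b_n-b_{n+1}>\rho_n\ge0$. Also $b_N=\theta_N(1-\theta_N)>0$, so every $b_n$ is positive. It follows that
$$\|w_*\|^2=\theta_1-b_1\le\theta_1,\qquad\|w_*-v_n\|^2=1-\theta_n-b_n\le1.$$
This proves Assumption 1 and the gradient bound on the ball. Moreover, for $n\le N$,
$$F_n(w)=\tfrac12\|w-v_n\|^2-\tfrac12(1-\theta_n-b_n),$$
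which depends on the random vectors only through $e_1,\dots,e_n$.

*An idealized run.* Fix the algorithm's random seed and write $w_{T+1}=\hat w$. Replacing an output of norm greater than $3$ by $0$ only reduces the error. The restriction on differences bounds the queries. We may therefore assume $\|w_t\|\le B$ for $t\le T+1$, with $B$ independent of $d$.

In the idealized run, answer queries at times $t_n\le t<t_{n+1}$ using $\max_{j\le n}F_j$, with the same tie rule. Let the algorithm play $0$ on any history where it is undefined. Call the resulting points $\tilde w_t$. For $t\le t_n$, the point $\tilde w_t$ depends only on $e_1,\dots,e_{n-1}$.

Fix $\eta>0$. Call the draw *bad* if, for some $n\le N$ and $t\le\min(t_n,T+1)$, we have $\|\tilde w_t\|\le B$ and $|\tilde w_t^{(n)}|>\eta$. A vector of norm at most $B$ has at most $B^2/\eta^2$ coordinates exceeding $\eta$ in magnitude. Hence
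$$\Pr(\text{bad})\le\frac{N(T+1)B^2}{\eta^2(d-N)},$$
which is at most $1/10$ for large $d$.

*The two runs agree on good draws.* Suppose that they agree up to and including the query $w_t$, where $t\le T$ and $t_n\le t<t_{n+1}$. Then $|w_t^{(l)}|\le\eta$ for $l>n$, and $|w_s^{(n)}|\le\eta$ for $s\le t_n$.

Sum the $k$-th differences $k$ times, starting from $t_n$. With $C$ depending only on $k,T,N$,
$$|w_t^{(n)}|\le C\eta+\sum_{s=t_n+1}^t\binom{t-s+k-1}{k-1}\delta_s\le C\eta+\binom{t-t_n+k-1}{k}\delta_{t_n}\le C\eta+\rho_n.$$
After enlarging $C$, (8) gives
$$\ell_n(w_t)\ge b_n-\rho_n-C\eta,\qquad\ell_j(w_t)\le b_{n+1}+C\eta\quad(n<j\le N+1).$$
Choose $\eta\le\theta_N/5$ so small that $2C\eta<b_n-b_{n+1}-\rho_n$ for all $n<N$. This choice does not depend on $d$. No piece of index above $n$ is then active at $w_t$, so the two oracles give the same answer. This completes the induction.

*The error.* Since $T+1\le t_N$, a good draw has $|\hat w^{(N)}|\le\eta$. Thus
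$$f(\hat w)\ge\ell_N(\hat w)=(1-\theta_N)\big(\theta_N-\hat w^{(N)}\big)\ge\tfrac35\theta_N.$$
The error averaged over draws and seeds is at least $\frac9{10}\cdot\frac35\theta_N>\theta_N/2$. Some draw has at least this expected error. ∎

### Proof of Theorem 2

Let $\delta_t$ be the right side of (4) in part (1), and let $\delta_t=\delta$ in part (2). Fix $0<\theta_1\le1/8$ and $t_1=1$. Define recursively
$$\lambda_n=\sqrt{\delta_{t_n}/2},\qquad m_n=\lceil\theta_n/\lambda_n\rceil,\qquad t_{n+1}=t_n+m_n,$$
$$\theta_{n+1}=\theta_n-\theta_n^2-\theta_n^3-\rho_n,\qquad\rho_n=\lambda_n^2m_n(m_n-1).$$
Then (6) holds with $k=2$.

We have $\rho_n\le2\lambda_n^2(m_n-1)^2\le2\theta_n^2$. Hence $u_n:=1-\theta_{n+1}/\theta_n$ satisfies $\theta_n\le u_n\le4\theta_n\le1/2$. All $\theta_n$ are therefore positive, and
$$1\le\frac1{\theta_{n+1}}-\frac1{\theta_n}\le8.$$
In particular, $\theta_n=\Theta(1/n)$.

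By the choice of $m_n$,
$$(\theta_n-\lambda_nm_n)\big(\theta_n-\lambda_n(m_n-1)\big)\le0.$$
Expanding gives $\theta_n^2+\rho_n\le(2m_n-1)\lambda_n\theta_n$, so $u_n\le(2m_n-1)\lambda_n+\theta_n^2$. Since $\log(1-u)\ge-u-u^2$ on $[0,1/2]$,
$$\log\frac{\theta_{n+1}}{\theta_n}\ge-(2m_n-1)\lambda_n-17\theta_n^2. \tag{9}$$
Let $N$ be the first index with $t_N>T$. Lemma 3 gives
$$\text{worst-case error}\ \ge\ \theta_{N-1}/4,\qquad N-1\le t_{N-1}\le T. \tag{10}$$

*Part (1).* Equation (10) already gives $\Omega(1/T)$, which settles $c>1/2$.

Put $p=\sqrt{c/2}$. Then $p/t_n\le\lambda_n\le(p/t_n)(1+Kn^{-\nu})$, and
$$m_n/t_n\le\theta_n/p+1/t_n=O(1/n).$$
Consequently,
$$(2m_n-1)\lambda_n=2p\log\frac{t_{n+1}}{t_n}-\frac p{t_n}+O(n^{-1-\nu}).$$
For $Y_n=\theta_nt_n^{2p}$, equation (9) becomes
$$\log\frac{Y_{n+1}}{Y_n}\ge\frac p{t_n}-\sigma_n,\qquad\sigma_n\ge0,\quad\sum_n\sigma_n<\infty. \tag{11}$$
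Thus $Y_n$ is bounded away from zero, and $\theta_{N-1}=\Omega(T^{-2p})$. This settles $c<1/2$.

If $c=1/2$, then $p=1/2$ and $Y_n=\theta_nt_n$. Now (11) gives $Y_{n+1}\ge e^{-\sigma_n}(Y_n+\theta_n/2)$, and hence
$$Y_n=\Omega\Big(\sum_{l<n}\theta_l\Big)=\Omega(\log n).$$
So $t_n=\Omega(n\log n)$ and $N=O(T/\log T)$. By (10), the error is $\Omega((\log T)/T)$.

*Part (2).* Take $\theta_1=1/8$. Then $\theta_n\le1/(n+7)$, so $\sum_n\theta_n^2\le1/7$. Summing (9) gives
$$\theta_{N-1}\ge\tfrac18e^{-17/7}e^{-\sqrt{2\delta}\,T}.$$
Apply (10) and $e^{-17/7}/32>1/400$. ∎

### Proof of Theorem 3

For real $t\ge1$, define
$$J(t)=1+\int_1^t\tau^{-q/k}\,d\tau,\qquad\phi(t)=J(t)^{k/(k-2)}.$$
Then $1/\phi(t)=\Theta(\epsilon_{k,q}(t))$.

*Part (1).* Let $\delta_t=Kt^{-q}$ with $K\ge1$, and set $\kappa=(49K)^{-1/k}$. Choose
$$\theta_n=\frac1{2n+2},\qquad m_n=1+\big\lfloor\kappa\,t_n^{q/k}n^{-2/k}\big\rfloor.$$
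Using $\binom{j+k-1}{k}\le j^k$, we obtain
$$\rho_n\le(m_n-1)^kKt_n^{-q}\le\frac1{49n^2}<\frac{n}{4(n+1)^2(n+2)}=\theta_n-\theta_{n+1}-\theta_n^2.$$
Thus (6) holds. The number $\kappa t_n^{q/k}n^{-2/k}$ is at most both $m_n$ and $t_n$, so
$$J(t_{n+1})-J(t_n)\ge\kappa t_n^{q/k}n^{-2/k}(2t_n)^{-q/k}\ge\tfrac\kappa2n^{-2/k}.$$
Let $N$ be the first index with $t_N>T$. Summing over $n\le N-2$ gives $J(T)\ge\frac\kappa2(N-2)^{1-2/k}$. Therefore $N=O(\phi(T))$, and Lemma 3 proves the claim.

*Part (2): the algorithm.* Put $\omega(t)=\phi(t)^{2/k}t^{-q/k}$, so that $\phi'=\frac k{k-2}\omega$. We have $tJ'\le J$, which gives the upper bound in
$$1\le t\omega\le\phi.$$
The lower bound holds because $\phi\ge1$ and $q\le k$. Since $q\ge2$, we have $\phi=O(t)$, and so $\phi'$ is bounded.

Let $t_1=1$, and let $t_{n+1}$ be the first integer with $\phi(t_{n+1})\ge\phi(t_n)+1$. The numbers $s_n=\phi(t_n)$ satisfy $1\le s_{n+1}-s_n=O(1)$.

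Fix a smooth $\chi:\mathbb R\to[0,1]$ equal to $0$ on $(-\infty,0]$ and to $1$ on $[1,\infty)$. Set $z_0=z_1=0$ and $Z=0$ on $[0,s_2]$. For $n\ge2$, put $\beta_n=1-s_{n-1}/s_n$ and define
$$\begin{aligned}W(s)&=s^{-2}\int_0^s2\tau Z(\tau)\,d\tau,\qquad x_n=W(s_n),\\ z_n&=P[(1-\beta_n)z_{n-1}+\beta_n(x_n-\nabla f(x_n))],\\ Z(s)&=z_{n-1}+\chi(s-s_n)(z_n-z_{n-1})\qquad(s_n\le s\le s_{n+1}).\end{aligned} \tag{12}$$
The queries are $w_t=W(\phi(t))$, and they lie in $Q$ by convexity. Since $x_n=w_{t_n}$, the queries up to time $t_{n+1}$ use only gradients received by time $t_n$.

*Its error.* With $x_1=0$ and $\alpha_n=2\beta_n-\beta_n^2$, we have
$$x_n=(1-\alpha_n)x_{n-1}+\alpha_ny_n$$
for some $y_n$ on the segment $[z_{n-2},z_{n-1}]$. Lemma 2 gives $\|z_n-z_{n-1}\|\le2\beta_n=O(1/n)$, and then
$$s_n^2E(x_n,z_n)\le s_{n-1}^2E(x_{n-1},z_{n-1})+O(1).$$
Hence $E(x_n,z_n)=O(1/n)$. It follows that $\|Z(s)-w_*\|=O(s^{-1/2})$, and by integration $\|W(s)-w_*\|=O(s^{-1/2})$.

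The curve $Z$ is smooth, and its derivatives satisfy $\|Z^{(j)}(s)\|=O(1/s)$ for $1\le j\le k$. Differentiating the definition of $W$ gives
$$sW^{(j+1)}+(j+2)W^{(j)}=2Z^{(j)}\qquad(j\ge0).$$
Thus, for $s\ge1$,
$$\|W'(s)\|=O(1/s),\qquad\|W^{(j)}(s)\|=O(s^{-2})\quad(2\le j\le k). \tag{13}$$
Since $h$ is 1-Lipschitz, $h(W(s))\le h(x_n)+O(1/n)$ on $[s_n,s_{n+1}]$. Therefore $f(W(s))-f_*=O(1/s)$, and $f(w_t)-f_*=O(1/\phi(t))$.

*Its differences.* From $J^{(i)}=O(J't^{1-i})$ and $tJ'\le J$, we get $\phi^{(i)}=O(\omega t^{1-i})$ for $i\ge1$. By the chain rule, the $i$-th derivative of $W\circ\phi$ is a sum of terms of norm
$$O\big(\|W^{(j)}(\phi)\|\,(t\omega)^j\,t^{-i}\big),\qquad1\le j\le i\le k.$$
By (13), the term with $j=1$ is $O(t^{-i})$. Each other term is
$$O\big(\phi^{-2}(t\omega)^kt^{-i}\big)=O(t^{k-q-i}).$$
For $t>i$, the difference $\Delta^iw_t$ is an average of this derivative over $[t-i,t]$. Boundedness covers $t\le i$. Hence $\|\Delta^iw_t\|=O(t^{k-q-i})$ for $1\le i\le k$. Taking $i=k$ proves the required restriction. When $q=k$, Lemma 1 shows that the algorithm is $k$-fold averaged. ∎

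### Proof of Corollary 2

The upper bounds hold on any subclass. For the lower bounds, use the ball in Lemma 3, and rescale the problem class so that $\mu=1$ and $M=M':=1+2\sqrt{\theta_1}$. The hard instances then belong to the class, and the algorithm's bounds on differences are multiplied by $M'$.

In Theorem 3 this changes only constants. In Theorem 2(1) it replaces $c$ by $cM'$, and (11) gives error $\Omega(T^{-\sqrt{2cM'}})$. That proof allows any fixed $\theta_1\in(0,1/8]$, so $M'$ can be taken arbitrarily close to $1$. ∎

### Proof of Theorem 4

Translate so that $w_*=0$. All gradient steps and $w_1$ lie in the unit ball, so $\|z_t\|,\|w_t\|\le1$. Write
$$h_t=h(w_t)\in[0,1],\qquad S_t=tz_t,\qquad X_t=tw_t,\qquad\xi=\nabla h(w_{t+1}).$$
Then (5) reads $S_{t+1}=S_t-\xi$ and $X_{t+1}=X_t+z_t$. Since $z_t=w_{t+1}+t(w_{t+1}-w_t)$, convexity gives
$$\langle\xi,z_t\rangle\ge(t+1)h_{t+1}-th_t,\qquad\langle\xi,X_{t+1}\rangle\ge(t+1)h_{t+1}.$$
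Consequently,
$$\begin{aligned}\|S_{t+1}\|^2+2t(t+1)h_{t+1}&\le\|S_t\|^2+2t^2h_t+1,\\ \langle S_{t+1},X_{t+1}\rangle+(t+1)h_{t+1}&\le\langle S_t,X_t\rangle+\|S_t\|^2/t,\\ \|X_{t+1}\|^2&\le\|X_t\|^2+2\langle S_t,X_t\rangle/t+1.\end{aligned}$$
Define
$$\Phi_t=2t\big(t-\tfrac23\big)h_t+\|S_t\|^2+\tfrac23\langle S_t,X_t\rangle+\tfrac29\|X_t\|^2.$$
Adding the three inequalities with weights $1,\frac23,\frac29$ yields
$$\Phi_{t+1}\le\Big(1+\frac2{3t}\Big)\Phi_t+\frac89h_t+\frac{11}9\le\Big(1+\frac2{3t}\Big)\Phi_t+\frac{19}9.$$
Since $\Phi_1\le23/9$, induction gives $\Phi_t\le19t/3$. On the other hand,
$$\Phi_t\ge\tfrac23t^2h_t+\|S_t+X_t/3\|^2+\tfrac19\|X_t\|^2\ge\tfrac29t^2\big(f(w_t)-f_*\big).$$
Thus $f(w_t)-f_*\le57/(2t)$. The same bound gives $\|w_t\|,\|z_t\|=O(t^{-1/2})$. Identity (7) with $\alpha_t=1/t$, together with $\|z_t-z_{t-1}\|\le(1+\|z_{t-1}\|)/t$, gives (4) with $c=1$. ∎

### Proof of Theorem 5

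In the proofs of Lemma 2 and Theorems 1, 3(2) and 4, replace each norm by $(\mathbb E\|\cdot\|^2)^{1/2}$. Replace each inner product and each value of $h$ by its expectation.

The vector $\xi$ becomes $\hat\xi=\hat g-(w-w_*)$, where $w$ is the current query. It has norm at most $1$ in the new sense, and conditional mean $\nabla h(w)$. Apart from its own square, it occurs in inner products only with vectors determined before $\hat g$ is drawn. Every convexity inequality involving $\xi$ therefore holds in expectation.

The remaining steps use the triangle and Cauchy–Schwarz inequalities, the Lipschitz bounds for $P$ and $h$, and linear identities with deterministic coefficients. All of these remain valid for the new norm. ∎
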